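# Properly efficient solutions to Mond-Weir type vector duals and the faces of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every feasible element of the Mond-Weir type vector dual that Boţ and Grad obtain via perturbations is efficient. We ask whether at least one of them must be properly efficient in the sense of Benson. We consider problems whose upper image is the sum of a compact convex set and the pointed closed convex ordering cone $K\subseteq\mathbb R^k$, with perturbations that give strong duality. The answer is positive for all such problems if and only if the dual cone of each face of $K$, taken in the linear hull of that face, has at most countably many extreme rays. Among the semialgebraic cones this singles out the polyhedral ones. When the condition fails, we construct a problem for which no properly minimal value is properly maximal for any vector dual with strong duality.

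**Keywords.** Mond-Weir duality, Wolfe duality, proper efficiency, faces of convex cones, vector duality

**AMS subject classification.** 49N15, 52A20, 90C25, 90C29

## 1 Introduction and preliminaries

Strong duality statements for the vector Wolfe and Mond-Weir duals are asymmetric: they start from a properly efficient primal solution and deliver only an efficient dual one. Symmetric versions were claimed in the early literature (cf. [6, 13]). Boţ and Grad regard such claims as unproven and leave this scheme out of their perturbation approach [3, Remark 13]. See also [4, Remark 6.2.6] and, for variants of their duals, [8].

For the classical duals the symmetric statement is false (Example 3), and one may wonder whether a better dual would repair it. The dual $(DVG_M)$ of [3] is the decisive test. Its image is the smallest one compatible with strong duality, and all its feasible elements are efficient. We ask whether *at least one* of them has to be properly efficient. For convex problems with a compactly generated upper image in $\mathbb R^k$, Theorem 4 determines all the pointed closed convex cones for which this is so.

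The closest earlier results known to us are density theorems. By Arrow, Barankin and Blackwell [1] and Hartley [9], the properly minimal points of a compact convex set are dense among its minimal points. Henig [10] obtained density results for closed sets without convexity. These do not answer our question. The image of $(DVG_M)$ is in general neither convex nor closed, and the properly maximal points of its closure need not belong to it.

Throughout, $\mathbb R^k$ carries the Euclidean norm and is partially ordered by a nontrivial pointed closed convex cone $K$, whose interior may be empty. Its dual cone is $K^*$, and $K^{*0}=\operatorname{int}K^*$ is the set of strictly positive functionals. We write cl, ri, lin, aff, conv and cone for the closure, the relative interior and the linear, affine, convex and conical hull. The conical hull of a set consists of the nonnegative multiples of its elements. Faces are nonempty, and a convex set is a face of itself.

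For a face $D\ne\{0\}$ of $K$ we fix a unit vector $e\in\operatorname{ri}D$ and put
$$D^+=\{v\in\operatorname{lin}D:\langle v,d\rangle\ge0\ \ \forall d\in D\},\qquad \Omega_D=\{v\in D^+:\langle v,e\rangle=1\}.$$
The set $\Omega_D$ is a compact convex base of $D^+$, so its extreme points correspond to the extreme rays of $D^+$.

**Definition 1.** The cone $K$ is *facially countable* if $D^+$ has at most countably many extreme rays for every face $D\neq\{0\}$ of $K$.

**Definition 2.** For $w\in H\subseteq\mathbb R^k$ let $T(H,w)=K\cap\operatorname{cl}\operatorname{cone}(H-w)$. We call $w$ *properly maximal* in $H$ if $T(H,w)=\{0\}$. A feasible element of a vector-maximization problem is a *properly efficient solution* if its value is properly maximal in the image of the problem.

*Remark 1.* This is Benson's notion [2], which for $K=\mathbb R^k_+$ coincides with Geoffrion's [7]. Benson uses $H-K-w$ in place of $H-w$, but this changes nothing. Indeed, let $t_n(h_n-w)-d_n\to d\in K\setminus\{0\}$ with $t_n\ge0$, $h_n\in H$ and $d_n\in K$. Then $d+d_n$ stays away from $0$, so the directions of $h_n-w$ have a cluster point in $K$.

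Linear scalarization would be too restrictive for the nonconvex duals. For the unit disc and $K=\mathbb R^2_+$, no strictly positive functional attains a maximum on the open arc of properly minimal points.

## 2 Properly efficient solutions to the general Mond-Weir type dual

Let $X$ and $Y$ be separated locally convex spaces and let $F:X\to\mathbb R^k\cup\{\infty_K\}$ be proper, where $\infty_K$ is an adjoined greatest element. The primal problem is
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x).$$
Its *upper image* is $P=F(\operatorname{dom}F)+K$. Let $M$ be the set of minimal points of $P$. Let $E\subseteq M$ be the set of *properly minimal values*, that is, of the points at which some $v\in K^{*0}$ attains its minimum over $P$.

Given a perturbation function $\Phi:X\times Y\to\mathbb R^k\cup\{\infty_K\}$ with $\Phi(\cdot,0)=F$, the Mond-Weir type dual of [3] is
$$(DVG_M)\qquad \operatorname{Max}\big\{\Phi(u,0):(v^*,y^*,u)\in K^{*0}\times Y^*\times X,\ (0,y^*)\in\partial(v^*\Phi)(u,0)\big\},$$
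where $v^*\Phi=\langle v^*,\Phi(\cdot)\rangle$ and $\partial$ is the convex subdifferential.

**Definition 3.** The problem $(PVG)$ is *compactly generated* if $P=A+K$ for some compact convex set $A$. A vector dual has *strong duality* if its image contains $E$. We call $\Phi$ *regular* if $(DVG_M)$ has strong duality.

For instance, $(PVG)$ is compactly generated when $F$ is $K$-convex and continuous on its compact domain. The image of $(DVG_M)$ is always contained in $E$ [3, Proposition 2], so it equals $E$ for regular $\Phi$. By [3, Theorem 4], a $K$-convex $\Phi$ is regular if, for example, $\Phi(x',\cdot)$ is continuous at $0$ for some $x'\in\operatorname{dom}F$.

Up to and including Theorem 2 we assume that $(PVG)$ is compactly generated. Then $P$ is closed and convex, and $M\subseteq A$ is bounded. Moreover, $M\subseteq\operatorname{cl}E$ by the Arrow-Barankin-Blackwell theorem [1, 9].

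**Lemma 1.** *One has $P=M+K$. If $w\in M$, $x_n\in P$ and $\delta_n=\operatorname{dist}(x_n-w,-K)\to0$, then $x_n\to w$. If moreover $w\in E$, then $\|x_n-w\|=O(\delta_n)$.*

**Proof.** Take $v\in K^{*0}$ and $c>0$ with $c\|d\|\le\langle v,d\rangle$ for all $d\in K$. For $x\in P$, any minimizer of $v$ on $A\cap(x-K)$ belongs to $M$. This gives the first assertion.

Write $x_n=w-d_n+u_n$ with $d_n\in K$ and $\|u_n\|=\delta_n$. Then
$$c\|d_n\|\le\langle v,w-x_n\rangle+\|v\|\delta_n .$$
As $v$ is bounded below on $P$, the sequence $(x_n)$ is bounded. Its cluster points lie in $P\cap(w-K)=\{w\}$. If $w\in E$, we can choose $v$ so that $\langle v,w-x_n\rangle\le0$ for all $n$, and the estimate follows. □

We call $U\subseteq M$ *upper open* if, whenever $w\in U$, $w_n\in M$ and $\operatorname{dist}(w_n-w,K)\to0$, one has $w_n\in U$ for large $n$. Such sets are open in $M$, and finite intersections of them are upper open.

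The plan is to confine $T(M,w)$ to smaller and smaller subspaces, on smaller and smaller upper open sets. A descent through successive supporting functionals is used in [5] to describe a single Pareto point. Here one descent must serve a whole set of points, and we must control how the sections of $P$ vary over this set.

**Definition 4.** Let $L$ be a linear subspace such that $D=K\cap L$ is a face of $K$, and let $U\ne\emptyset$ be upper open. Put $P_w=P\cap(w+L)$. The pair $(L,U)$ is *admissible* if the following hold for every $w\in U$.

- (A1) $P\cap(w+L-K)\subseteq w+L$.
- (A2) If $w_n\in U$ and $\eta_n=\operatorname{dist}(w_n-w,L)\to0$, then $\operatorname{dist}(w,P_{w_n})\to0$. When $w\in E$, this distance is $O(\eta_n)$.
- (A3) $K\cap(\operatorname{cl}M-w)\subseteq L$. When $w\in E$, also $T(M,w)\subseteq L$.

The pair $(\mathbb R^k,U)$ is admissible for every nonempty upper open $U$. In the next three lemmas $(L,U)$ is admissible, and $D$ and $P_w$ refer to $L$.

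**Lemma 2.** *Let $w\in U$. Every $x\in P_w$ can be written as $x=z+d$ with $z\in M\cap P_w$ and $d\in D$. If $x$ is close enough to $w$, then $z\in U$, and $\operatorname{dist}(x,P_{w_n})\to0$ for every sequence $(w_n)$ in $U$ with $\operatorname{dist}(w_n-w,L)\to0$.*

**Proof.** The decomposition follows from Lemma 1 and (A1). Since $\operatorname{dist}(z-w,-K)\le\|x-w\|$, Lemma 1 gives $z\in U$ for $x$ close to $w$. Now apply (A2) at $z$ and use $P_{w_n}+d\subseteq P_{w_n}$. □

**Lemma 3.** *For $L'=\operatorname{lin}D$ there is $U'\subseteq U$ such that $(L',U')$ is admissible.*

**Proof.** Since $K\cap L'=K\cap L$, properties (A1) and (A3) pass from $L$ to $L'$. Let $\pi$ be the orthogonal projection onto $(L')^\perp$, let $m=\max_{w\in U}\dim\pi P_w$, and put
$$U'=\{w\in U:\dim\pi P_w=m,\ \pi w\in\operatorname{ri}\pi P_w\}.$$
Take $w$ attaining $m$ and $x\in\operatorname{ri}P_w$ close to $w$. The point $z\in U$ from Lemma 2 satisfies $P_z=P_w$ and $\pi z=\pi x\in\operatorname{ri}\pi P_w$. Thus $U'\ne\emptyset$.

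Let now $w\in U'$ and $w_n\in U$, with $\eta_n=\|\pi(w_n-w)\|\to0$. Choose $x^0,\dots,x^m\in P_w$ whose projections are the vertices of an $m$-simplex with $\pi w$ in its relative interior. After contracting these points towards $w$, Lemma 2 provides $x^i_n\in P_{w_n}$ with $x^i_n\to x^i$.

For large $n$ the points $\pi x_n^i$ are affinely independent. By the maximality of $m$ they form an affine basis of $\operatorname{aff}\pi P_{w_n}$. The barycentric coordinates of $\pi w_n$ converge to those of $\pi w$, which are positive. Hence there is $\rho>0$ such that, for large $n$, the simplex with vertices $\pi x^i_n$ contains all points of $\operatorname{aff}\pi P_{w_n}$ within distance $\rho$ of $\pi w_n$. In particular, $w_n\in U'$ for large $n$.

If $w\in U'$, $w_n\in M$ and $\operatorname{dist}(w_n-w,K)\to0$, then eventually $w_n\in U$. By (A3) all cluster points of the bounded sequence $(w_n-w)$ lie in $D$, so $\eta_n\to0$. Therefore $U'$ is upper open.

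It remains to prove (A2). With $w$, $w_n$ and $\eta_n\to0$ as in the second paragraph, let $x_n$ be the point of $P_{w_n}$ nearest to $w$, and set
$$s_n=\|\pi(x_n-w_n)\|\le\|x_n-w\|+\eta_n.$$
If $s_n=0$, then $x_n\in w_n+L'$. Otherwise take $y_n\in\operatorname{conv}\{x^0_n,\dots,x_n^m\}$ with $\pi(y_n-w_n)=-(\rho/s_n)\pi(x_n-w_n)$. The point $(\rho x_n+s_ny_n)/(\rho+s_n)$ lies in $P\cap(w_n+L')$, at distance $O(s_n)$ from $x_n$. So (A2) for $L$ implies (A2) for $L'$. □

The next step is the only one that uses countability.

**Lemma 4.** *Let $K$ be facially countable and $L=\operatorname{lin}D\ne\{0\}$. Then there is an admissible pair $(L',U')$ with $L'\subsetneq L$ and $U'\subseteq U$.*

**Proof.** Write $\Omega=\Omega_D$. Each face of $\Omega$ is the smallest face containing some finite set of extreme points, so $\Omega$ has at most countably many faces. For $w\in U$ let
$$N(w)=\{v\in\Omega:\langle v,x-w\rangle\ge0\ \ \forall x\in P_w\}.$$
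This set is compact. It is nonempty, because $P_w-w$ and $-\operatorname{ri}D$ can be separated in $L$. For $w,w_n\in U$ and $d\in K$ we have
$$w_n\to w+d,\quad N(w_n)\ni v_n\to v\quad\Longrightarrow\quad v\in N(w),\quad\langle v,d\rangle=0.\tag{1}$$
Indeed, $d\in D$ by (A3), and Lemma 2 gives $\langle v,x-w\rangle\ge\langle v,d\rangle\ge0$ for all $x\in P_w$ near $w$. Taking $x=w$ and using the convexity of $P_w$, we obtain (1). Consequently, $\{w\in U:N(w)\subseteq O\}$ is upper open whenever $O$ is open in $\Omega$.

*Choice of the pair.* Let $G$ be a face of $\Omega$ of least dimension that meets $N(w)$ for all $w$ in some nonempty upper open set $U_1\subseteq U$. Such faces exist, since $\Omega$ is one. The set
$$U'=\{w\in U_1:N(w)\cap G\subseteq\operatorname{ri}G\}$$
is upper open, as $G\setminus\operatorname{ri}G$ is compact. We claim that $U'\neq\emptyset$. This is clear if $G$ is a singleton.

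Otherwise $G\setminus\operatorname{ri}G$ is the union of a sequence of faces $G_1,G_2,\dots$ of smaller dimension. Put $O_0=\Omega$. Suppose that $O_{j-1}$ is open in $\Omega$ and that the upper open set $\{w\in U_1:N(w)\subseteq O_{j-1}\}$ is nonempty. By the minimality of $G$, this set contains a point $w_j$ with $N(w_j)\cap G_j=\emptyset$. Choose $O_j$, open in $\Omega$, such that
$$N(w_j)\subseteq O_j\subseteq\operatorname{cl}O_j\subseteq O_{j-1}\setminus G_j.$$
The compact sets $\operatorname{cl}O_j\cap(G\setminus\operatorname{ri}G)$ decrease and have empty intersection. So one of them is empty, and the corresponding $w_j$ belongs to $U'$.

Put $L'=L\cap G^\perp$. Then $e\notin L'$, and $K\cap L'=D\cap G^\perp$ is a face of $K$. We shall repeatedly use that a linear functional which does not change sign on $G$ and vanishes at a point of $\operatorname{ri}G$ vanishes on $G$. Fix $w\in U'$.

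*Proof of (A1).* Let $x=w+l-d\in P$ with $l\in L'$ and $d\in K$. By (A1) for $L$ we have $x\in P_w$ and $d\in D$. For $v\in N(w)\cap G$ it follows that $0\le\langle v,x-w\rangle=-\langle v,d\rangle$. Hence $d\in L'$.

*Proof of (A3).* Let $M\ni w_n\to w+d$ with $d\in K$. Then $d\in D$ and eventually $w_n\in U'$. Along a subsequence, pick $v_n\in N(w_n)\cap G$ converging to some $v$. By (1), $v\in\operatorname{ri}G$ and $\langle v,d\rangle=0$, so $d\in L'$.

Now let $w\in E$ and let $d\in T(M,w)$ be a unit vector. There are $w_n\in M\setminus\{w\}$ with $t_n=\|w_n-w\|\to t$ and $(w_n-w)/t_n\to d$. The case $t>0$ has just been treated. If $t=0$, choose $v_n\to v\in\operatorname{ri}G$ as before. Since $d\in L$, we have $\operatorname{dist}(w_n-w,L)=o(t_n)$. By (A2) for $L$ there are $x_n\in P_{w_n}$ with $\|x_n-w\|=o(t_n)$. Dividing $\langle v_n,w_n-x_n\rangle\le0$ by $t_n$ and passing to the limit gives $\langle v,d\rangle\le0$. Again $d\in L'$.

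*Proof of (A2).* Let $w_n\in U'$ and $\eta_n=\operatorname{dist}(w_n-w,L')\to0$. Let $x_n$ be the point of $P_{w_n}$ nearest to $w$, and put
$$\theta(u)=\max\{\langle v,u\rangle:v\in G\cup\{0\}\}.$$
The function $\theta$ is Lipschitz and invariant under translations by $L'$. Thus $s_n=\theta(x_n-w_n)=O(\|x_n-w\|+\eta_n)$.

For $\mu>0$, the function
$$x\mapsto\operatorname{dist}(x-x_n,-D)+\mu\,\theta(x-w_n)$$
is convex, continuous and $D$-increasing. By Lemma 2 and the boundedness of $M$, it attains its minimum over $P_{w_n}$ at some $y_n^\mu\in M$. Comparing with its value at $x_n$, we get
$$\operatorname{dist}(y_n^\mu-w,-K)\le\mu s_n+\|x_n-w\|.$$
For fixed $\mu$, Lemma 1 and (A2) for $L$ show that $y_n^\mu\to w$, with $\|y_n^\mu-w\|=O(\eta_n)$ if $w\in E$.

It suffices to find $\mu$ with $\theta(y_n^\mu-w_n)=0$ for all large $n$. Indeed, $\langle\cdot,y_n^\mu-w_n\rangle$ is then nonpositive on $G$ and nonnegative at a point of $N(w_n)\cap\operatorname{ri}G$. This gives $y_n^\mu\in w_n+L'$.

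Assume there is no such $\mu$. For each positive integer $j$ take $\mu=j$, and choose $n_j$ so that $y_j=y^j_{n_j}$ satisfies
$$y_j\in U',\qquad\|y_j-w\|<1/j,\qquad\theta(y_j-w_{n_j})>0.$$
The optimality condition, applied within $w_{n_j}+L$, shows that $y_j$ minimizes a functional $v_j+\xi_j/j$ on $P_{w_{n_j}}=P_{y_j}$. Here $\xi_j\in D^+$, $\|\xi_j\|\le1$, and $v_j$ is a maximizer of $\langle\cdot,y_j-w_{n_j}\rangle$ on $G$. After division by $1+\langle\xi_j,e\rangle/j$, this functional belongs to $N(y_j)$.

By (1), all cluster points of $(v_j)$ lie in $N(w)\cap G\subseteq\operatorname{ri}G$. So $v_j\in\operatorname{ri}G$ for large $j$, and then $\langle\cdot,y_j-w_{n_j}\rangle$ is a positive constant on $G$. As $w_{n_j}\in P_{y_j}$, this contradicts $N(y_j)\cap G\ne\emptyset$. □

**Theorem 1.** *Let $K$ be facially countable and $(PVG)$ compactly generated. For all $w_0\in M$ and $\varepsilon>0$ there is $w\in E$ which is properly maximal in $M$ and satisfies $\operatorname{dist}(w-w_0,K)<\varepsilon$. In particular, $(DVG_M)$ has a properly efficient solution whenever $\Phi$ is regular.*

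**Proof.** The set $U_0=\{w\in M:\operatorname{dist}(w-w_0,K)<\varepsilon\}$ is upper open, because $\operatorname{dist}(\cdot,K)$ is subadditive. Starting from $(\mathbb R^k,U_0)$, apply Lemma 3 and Lemma 4 alternately. After finitely many steps we reach an admissible pair $(\{0\},U)$ with $U\subseteq U_0$. As $U$ is nonempty and open in $M$, it contains some $w\in E$. By (A3), $T(E,w)\subseteq T(M,w)=\{0\}$. □

*Remark 2.* If $M$ is closed, these points converge to $w_0$ as $\varepsilon\to0$, so they are dense in $M$. For $K=\mathbb R^k_+$ they have a simple meaning. In passing from $w$ to any other minimal value, the ratio of the largest gain to the largest loss stays between two positive constants.

For polyhedral cones density holds without the closedness of $M$.

**Theorem 2.** *Let $K$ be polyhedral and $(PVG)$ compactly generated. Then the properly maximal points of $M$ contain an open dense subset of $M$. Hence, for regular $\Phi$, the values of the properly efficient solutions to $(DVG_M)$ contain an open dense subset of $E$.*

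**Proof.** Working in the affine hull of $P$, we may assume that $\operatorname{int}P\ne\emptyset$. For $x\in P$ let $N^-(x)\subseteq K^*$ be the cone of functionals attaining their minimum over $P$ at $x$. For each of the finitely many faces $G$ of $K^*$, the set
$$M_G=\{w\in M:N^-(w)\cap G\ne\{0\}\}$$
is closed in $M$, so its boundary in $M$ is closed and nowhere dense. It is enough to show that each $w\in M$ with $T(M,w)\neq\{0\}$ lies on one of these boundaries.

Take a unit vector $d\in K$, points $w_n\in M$ and bounded $t_n>0$ with $\varepsilon_n=\|w_n-w-t_nd\|=o(t_n)$. The minimality of $w_n$ gives $\varepsilon_n>0$. Put $s_n=\sqrt{\varepsilon_nt_n}$. For large $n$, the point $u_n=w_n-(t_n-s_n)d$ is outside $P$, at distance $\varepsilon_n$ from $w+s_nd\in P$. Its projection $p_n'$ onto $P$ satisfies $p_n'-u_n\in N^-(p_n')\setminus\{0\}$. Testing this functional at $w_n$ yields $\langle p_n'-u_n,d\rangle>0$.

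The subdifferential of a finite convex function on $\mathbb R^k$ is the convex hull of the limits of nearby gradients [12, Theorem 25.6]. Apply this to the gauge of $P$ with respect to an interior point. We obtain $p_n\in P$ with $\|p_n-p_n'\|\le\varepsilon_n$ and $N^-(p_n)=\mathbb R_+v_n$, where $\|v_n\|=1$ and $\langle v_n,d\rangle>0$. Since $p_n=w+s_nd+o(s_n)$ and $\langle v_n,w-p_n\rangle\ge0$, we have $p_n\to w$ and $\langle v_n,d\rangle\to0$.

Along a subsequence, $(v_n)$ converges and lies in the relative interior of a single face $G$ of $K^*$. Its limit shows that $w\in M_{G'}$ for the face $G'=G\cap d^\perp$. By Lemma 1 there are $z_n\in M\cap(p_n-K)$, and $z_n\to w$. The vector $p_n-z_n\in K$ is orthogonal to $v_n$, hence to $G$. Therefore
$$N^-(z_n)\cap G=N^-(p_n)\cap G=\mathbb R_+v_n,$$
and so $z_n\notin M_{G'}$. Thus $w$ is a boundary point of $M_{G'}$. □

*Example 1.* (a) Exceptional points do occur, as the familiar example of a nonclosed efficient set shows. Let $K=\mathbb R^3_+$, and let $A$ be the convex hull of $0$ and the circle $c(\alpha)=(1-\sqrt2\cos\alpha,\,1-\sqrt2\sin\alpha,\,1)$. The origin minimizes $(1,1,1)$ on $A$. For $\alpha\in(0,\pi/2)\setminus\{\pi/4\}$, the point $c(\alpha)$ minimizes $(\cos\alpha,\sin\alpha,\delta)$ for small $\delta>0$. Hence $0\in E$ and $(0,0,1)\in T(E,0)$.

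(b) Compact generation cannot be weakened to closedness and convexity of $P$. For $K=\mathbb R^2_+$ and $F(x)=(\exp x,\exp(-x))$, $x\in\mathbb R$, one has $(1,0)\in T(E,w)$ for all $w\in E$.

## 3 Mond-Weir type vector duals without properly efficient solutions

Assume now that $D$ is a face of $K$ for which the set $Z$ of extreme points of $\Omega=\Omega_D$ is uncountable, and let $L=\operatorname{lin}D$. We construct a problem whose properly minimal values form a tree. Near each of its points start branches that are almost parallel to directions of $K$ and much longer than their distance from that point. For the Lorentz cone in $\mathbb R^3$, the idea of obtaining a convex set by integrating across a family of disjoint chords of $\Omega$ appears in Mess's construction of flat spacetimes from measured laminations [11].

Let $Q$ be the set of dyadic rationals in $(0,1)$. We call $O\subseteq\Omega$ *rich* if it is open in $\Omega$ and $O\cap Z$ is uncountable. The next lemma produces one branch.

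**Lemma 5.** *Let $O$ be rich and $\ell\in(0,1]$. There exist a set $\Gamma\subseteq O$ of diameter at most $\ell$, rich sets $O_q\subseteq\Gamma$ for $q\in Q$, a unit vector $a\in L$, a continuous function $\lambda:\Omega\to[0,1]$ and a $2\ell$-Lipschitz curve $\gamma:[0,1]\to L$ such that*

*(a) $\lambda=0$ outside $\Gamma$, $\lambda=q$ on $O_q$, and $\lambda$ attains the value $1$;*

*(b) $\gamma(0)=0$, $\|\gamma(1)-\ell a\|\le\ell^2$ and $\operatorname{dist}(a,K)\le\ell$;*

*(c) for each $v\in\Omega$, the function $\langle v,\gamma(\cdot)\rangle$ attains its minimum at $\lambda(v)$.*

**Proof.** Choose $z_0\in O\cap Z$ such that each of its neighborhoods contains uncountably many points of $Z$. Let $O'\subseteq O$ be an open neighborhood of $z_0$ in $\Omega$, different from $\Omega$ and of diameter at most $\ell$. Being extreme, $z_0$ lies outside the compact set $\operatorname{conv}(\Omega\setminus O')$, so it can be strictly separated from it.

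Since $\langle\cdot,e\rangle=1$ on $\Omega$, we obtain a nonempty open set $W\subseteq L$ and an uncountable set $Z_0\subseteq Z$ such that every functional in $W$ is negative on $Z_0$ and positive on $\Omega\setminus O'$. The set $W$ contains a basis of $L$, and some member of this basis must take uncountably many values on $Z_0$. Let $a$ be this member, normalized, and put
$$\Gamma=\{v\in\Omega:\langle v,a\rangle<0\}\subseteq O',\qquad h=\max_{v\in\Omega}\langle v,-a\rangle .$$
As $a$ vanishes somewhere on $\operatorname{cl}\Gamma$, we have $0<h\le\ell$. Moreover, $a+he$ is nonnegative on $\Omega$, so it belongs to $D$. Thus $\operatorname{dist}(a,K)\le\ell$.

The set $R=\{\langle z,-a\rangle:z\in Z\}$ has uncountably many points in $(0,h)$. Any open interval with this property contains three disjoint open intervals with the same property. Apply this to $(0,h)$, call the middle interval $I_{1/2}$, and continue in the outer two. This yields disjoint intervals $I_q=(\alpha_q,\beta_q)\subseteq(0,h)$, $q\in Q$, ordered like their indices and each containing uncountably many points of $R$. The sets $O_q=\{v\in\Omega:\langle v,-a\rangle\in I_q\}$ are rich and contained in $\Gamma$.

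The function $\tau(s)=\sup\{\alpha_q:q<s\}$ maps $(0,1]$ strictly increasingly into $(0,h]$. Let $\lambda(v)$ be the length of the interval $\{s\in(0,1]:\tau(s)<\langle v,-a\rangle\}$, and put
$$\gamma(t)=\ell\int_0^t\big(a+\tau(s)e\big)\,ds .$$
The strict monotonicity of $\tau$ makes $\lambda$ continuous. Since $\tau(s)\le\alpha_q$ for $s\le q$ and $\tau(s)\ge\beta_q$ for $s>q$, we have $\lambda=q$ on $O_q$. Also $\lambda=0$ outside $\Gamma$, and $\lambda(v)=1$ when $\langle v,-a\rangle=h$. The Lipschitz bound and the rest of (b) follow from $0<\tau\le\ell\le1$. Finally,
$$\langle v,\gamma(t)\rangle=\ell\int_0^t\big(\tau(s)-\langle v,-a\rangle\big)\,ds,$$
and the integrand is negative before $\lambda(v)$ and nonnegative after it. This proves (c). □

**Theorem 3.** *If $K$ is not facially countable, there is a nonempty compact convex set $A\subseteq\mathbb R^k$ such that the problem $\operatorname{Min}_{x\in A}x$ satisfies $T(E,w)\ne\{0\}$ for every $w\in E$. Thus no point of $E$ is properly maximal in the image of any vector dual with strong duality.*

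**Proof.** We use as indices the finite words $j$ over the alphabet $Q$. For the empty word let $O_\emptyset=\Omega$ and $\ell_\emptyset=1$. Given $O_j$ and $\ell_j$, Lemma 5 provides $\Gamma_j$, $a_j$, $\lambda_j$, $\gamma_j$ and disjoint rich sets $O_{jq}\subseteq\Gamma_j$, $q\in Q$. If $q$ has denominator $2^i$ in lowest terms, put $\ell_{jq}=2^{-i/2}\ell_j$. Define
$$p(v)=\sum_j\gamma_j(\lambda_j(v)),\qquad v\in\Omega .$$

For a given $v$, only words with $v\in O_j$ contribute. They form a chain along which $\ell_j$ is multiplied by at most $2^{-1/2}$ at each step. So the norms of the terms with $\ell_j<\varepsilon$ add up to at most $7\varepsilon$, while only finitely many words have $\ell_j\ge\varepsilon$. Hence $p$ is continuous and $A=\operatorname{conv}p(\Omega)\subseteq L$ is compact. By Lemma 5(c), $p(v)$ minimizes $v$ on $A$.

For $v\in\operatorname{ri}\Omega$ this minimizer is unique. To see this, let $x$ be any minimizer and $u=p(v)-x$. For small $t>0$, the functional $v+tu$ is a positive multiple of some $v_t\in\Omega$, and $v_t\to v$ as $t\to0$. From
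$$\langle v+tu,p(v_t)-x\rangle\le0\le\langle v,p(v_t)-x\rangle$$
we get $\langle u,p(v_t)-x\rangle\le0$. Letting $t\to0$ gives $u=0$.

As $D=K\cap L$, the cone $D^+$ is the closure of the orthogonal projection of $K^*$ onto $L$. Consequently, this projection maps $K^{*0}$ onto $\operatorname{ri}D^+$. It follows that
$$E=p(\operatorname{ri}\Omega)\qquad\text{and}\qquad p(\Omega)\subseteq\operatorname{cl}E .$$

Fix $v\in\operatorname{ri}\Omega$. It has positive distance from $Z$, whereas $\Gamma_j$ meets $Z$ and has diameter at most $\ell_j$. So there is a longest word $j$ with $v\in O_j$. On $O_j$, the terms indexed by the proper initial segments of $j$ have a constant sum $b$. Thus $p(v)=b+\gamma_j(t)$, where $t=\lambda_j(v)$.

For $i\ge1$ choose $q_i\in Q$ with denominator exactly $2^i$ and $|q_i-t|\le2^{-i}$. Put $j_i=jq_i$, and take $v_i\in\Omega$ with $\lambda_{j_i}(v_i)=1$. Then $v_i$ lies in $O_{j_i}$ and in none of the sets $O_{j_iq}$, so
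$$p(v_i)=b+\gamma_j(q_i)+\gamma_{j_i}(1).$$
By Lemma 5,
$$\left\|\frac{p(v_i)-p(v)}{\ell_{j_i}}-a_{j_i}\right\|\le\frac{2\ell_j2^{-i}}{\ell_{j_i}}+\ell_{j_i}\le3\cdot2^{-i/2}.$$
The $a_{j_i}$ are unit vectors whose distance from $K$ tends to $0$. Each of their cluster points is therefore a unit vector in $T(E,p(v))$. The last assertion holds because $T(H,w)\supseteq T(E,w)$ whenever $H\supseteq E$. □

We can now state the main result.

**Theorem 4.** *For a nontrivial pointed closed convex cone $K\subseteq\mathbb R^k$ the following are equivalent.*

*(a) $K$ is facially countable.*

*(b) For every compactly generated $(PVG)$ and every regular $\Phi$, the dual $(DVG_M)$ has a properly efficient solution.*

*(c) Every compactly generated $(PVG)$ admits a vector dual with strong duality that has a properly efficient solution with value in $E$.*

**Proof.** Theorem 1 shows that (a) implies (b). A regular perturbation function always exists: take $Y=\mathbb R^k$ and $\Phi(x,y)=F(x)+y$, for which $(0,v^*)\in\partial(v^*\Phi)(u,0)$ whenever $u$ minimizes $v^*F$. Hence (b) implies (c). Finally, (c) implies (a) by Theorem 3. □

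**Corollary 1.** *If $K$ is semialgebraic, the statements of Theorem 4 hold if and only if $K$ is polyhedral. In particular, they fail for the Lorentz cones of dimension at least three and for the cones of positive semidefinite matrices of order at least two.*

**Proof.** Polyhedral cones are facially countable. If $K$ is semialgebraic, then by the Tarski-Seidenberg theorem so is the set of extreme points of $\Omega_K$. A countable semialgebraic set is finite. So facial countability makes $K^+$, and hence $K$, polyhedral. □

*Example 2.* (a) Let $K^*\subseteq\mathbb R^3$ be generated by the vectors $(1,t,t^2)$ with $t\in\{0,1,1/2,1/3,\dots\}$. The proper faces of $K$ have dimension at most two. So $K$ is facially countable without being polyhedral.

(b) It is not enough to inspect $K^*$. Let $(u_n)$ be dense in the unit circle, and let
$$K=\{(x,t,s)\in\mathbb R^2\times\mathbb R\times\mathbb R: s\ge0,\ \langle u_n,x\rangle+t+ns\ge0\ \ \forall n\ge1\}.$$
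Then $K^*$ is generated by the countable compact set consisting of $(0,0,1)$ and the vectors $(u_n/n,1/n,1)$. So it has countably many extreme rays. However, the face $s=0$ of $K$ is a three-dimensional Lorentz cone, and Theorem 3 applies.

## 4 The Wolfe type duals and the classical Mond-Weir dual

For $r\in K\setminus\{0\}$, the Wolfe type dual of [3] is
$$(DVG_{W^r})\qquad\operatorname{Max}\big\{\Phi(u,y)-\langle y^*,y\rangle r: v^*\in K^{*0},\ \langle v^*,r\rangle=1,\ (0,y^*)\in\partial(v^*\Phi)(u,y)\big\}.$$
Taking $y=0$ and rescaling the multipliers shows that it has strong duality when $\Phi$ is regular.

Consider also the problem of minimizing $f(x)$ subject to $x\in S$ and $g(x)\in-C$, where $C$ is a convex cone. Its classical duals use the triples $(v^*,y^*,u)\in K^{*0}\times C^*\times S$ for which $u$ minimizes $v^*f+y^*g$ on $S$. The Wolfe dual maximizes $f(u)+\langle y^*,g(u)\rangle r$ subject to $\langle v^*,r\rangle=1$. The Mond-Weir dual maximizes $f(u)$ subject to $\langle y^*,g(u)\rangle\ge0$.

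Theorem 3 applies to all these duals when they have strong duality. Theorem 1 does not extend to them, since their images can be larger than $E$.

*Example 3.* Let $k\ge2$, $\operatorname{int}K\ne\emptyset$, $S=\mathbb R^k$, $C=K$, $f(x)=x$ and $g(x)=-x$. Slater's condition holds, $P=K$ and $E=\{0\}$. Dual feasibility forces $y^*=v^*$.

The image of the Wolfe dual is the union of the hyperplanes $(v^*)^\perp$, $v^*\in K^{*0}$, which equals $\{0\}\cup(\mathbb R^k\setminus(K\cup-K))$. The image of the Mond-Weir dual is $\{0\}\cup(\mathbb R^k\setminus K)$. In both images the nonzero points form an open set, so $0$ is the only maximal point. It is not properly maximal, because both closures contain the boundary of $K$. Thus neither dual has a properly efficient solution, even for the linear problem with $K=\mathbb R^2_+$ and $r=(1,1)$.

For bounded data one can say exactly where the symmetric scheme works for every perturbation.

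**Theorem 5.** *Let $r\in\operatorname{int}K$, let $F$ be bounded on its domain and let $w\in E$. The following are equivalent.*

*(a) Every nonzero functional that attains its minimum over $P$ at $w$ belongs to $K^{*0}$.*

*(b) For every regular $\Phi$ that is bounded on its domain, $w$ is properly maximal in the image of $(DVG_{W^r})$.*

**Proof.** Assume (a). Each dual value $h$ and its multiplier $v^*$ satisfy
$$\langle v^*,h\rangle\le\langle v^*,x\rangle\qquad\forall x\in P.\tag{2}$$
The multipliers $v^*$ lie in a compact base of $K^*$. Therefore $-\langle y^*,y\rangle\le\langle v^*,w-\Phi(u,y)\rangle$ is bounded above. It follows that each strictly positive functional is bounded above on the dual image.

Suppose that dual values $h_n\neq w$, with multipliers $v_n^*$, satisfy $(h_n-w)/\|h_n-w\|\to d\in K$. By the preceding observation $(h_n)$ is bounded. Along a subsequence, $h_n\to w+td$ with $t\ge0$, and $v_n^*\to v\in K^*\setminus\{0\}$. By (2), $v$ attains its minimum over $P$ at $w$, so $v\in K^{*0}$. But (2) with $x=w$ gives $\langle v,d\rangle\le0$, a contradiction.

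Now suppose that (a) fails for a functional $v$. Then $v\in K^*$, and $\langle v,d\rangle=0$ for some unit vector $d\in K$. Let $w=F(u)$ minimize $v_0\in K^{*0}$ on $P$, and let $v_n^*$ be the multiple of $v+v_0/n$ with $\langle v_n^*,r\rangle=1$.

Take $Y=\mathbb R^k$, and put $\Phi(x,y)=F(x)+y$ for $\|y\|\le1$ and $\Phi(x,y)=\infty_K$ otherwise. This function is regular and bounded on its domain, and $(0,v_n^*)\in\partial(v_n^*\Phi)(u,d)$. The dual values $w+d-\langle v_n^*,d\rangle r$ converge to $w+d$, so (b) fails. □

*Remark 3.* The values of the classical Mond-Weir dual also satisfy (2). Hence (a) is sufficient for that dual, too, when $f$ is bounded on $S$ and strong duality holds. For $K=\mathbb R^2_+$, condition (a) excludes at most two points of $E$, namely those minimizing one of the objectives.

## 5 Conclusions and further challenges

For compactly generated convex problems with a finite-dimensional image space, we have determined the ordering cones for which some primal-dual pair with a common value can always be properly efficient on both sides. The criterion is facial countability. When it holds, $(DVG_M)$ with a regular perturbation function delivers such a pair. When it fails, there is a problem for which no vector dual with strong duality does.

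Two questions remain. Theorem 1 approximates a minimal point only up to an element of $K$, and we have proved ordinary density only when $M$ is closed or $K$ is polyhedral. It would be interesting to know all the cones for which ordinary density always holds. Also, our descent ends because the dimension drops at each step, so infinite-dimensional image spaces, which are allowed in [3], require another argument.
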